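# Infinite re-entrance in the mean-field sign dynamics of associative memory with block-correlated patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory with correlated patterns can regain retrieval when its loading is increased. Callegaris and Kabashima observed one such re-entrant window for nonmonotonic neurons. We show that the number of windows has no finite bound, even for ordinary sign neurons updated synchronously. For every sufficiently large odd block size, we construct a block distribution with small pair correlations for which all stored patterns and a symmetric mixed state are stable. For every sufficiently small fixed initial overlap, the solution of the dynamical mean-field theory (DMFT) alternates infinitely often between the target and the mixed state as the loading increases within a small-loading range. The same conclusion holds for explicit blocks of three patterns, where the competing majority state differs from the target on a small fraction of sites. Without assuming DMFT, we also prove that large finite networks show any prescribed number of alternations when the initial overlap is small enough.

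## I. Introduction

Storing more patterns in a Hebbian network increases the cross-talk noise. Retrieval is therefore usually summarized by one critical loading [1,2]. With correlated patterns, a memory must also compete with mixed states, and the outcome depends on the transient dynamics. Toya *et al.* found coexisting mixed states and dependence on the initial state in a hierarchical ensemble [3].

Callegaris and Kabashima [4] extended the DMFT of Ref. [5] to arbitrary block distributions of fixed size. For hierarchical blocks and nonmonotonic transfer, they found numerically that a fixed cue reaches a mixed state at low loading, retrieves its target at intermediate loading, and fails at higher loading. For sign transfer, they found that the choice between two mixed states is nonmonotonic in the initial overlap. They asked how far these phenomena depend on the transfer function and on the correlation structure.

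Other work on correlated or hierarchical memories gives capacities and conditions for retrieval [6–8]. The re-entrance of the replica-symmetric Hopfield phase diagram [9] is an equilibrium effect in the temperature. We know of no earlier example with an unbounded number of retrieval windows in the loading.

Synchronous sign dynamics has a Lyapunov function [10], so one might expect its retrieval diagram to be simple. We construct block distributions for which the DMFT of Ref. [4] has infinitely many windows at a fixed weak cue. The target and the competing majority state are both stable throughout. For finite networks we prove directly that any finite number of windows occurs when the cue is weak enough.

The mechanism is as follows. A weak cue spends many updates in a state dominated by cross-talk. Because time is discrete, it leaves with a phase, namely its position between two successive points of a reference orbit. We arrange that two phases lead to different attractors. As the loading increases, the exit time diverges and both phases recur infinitely often.

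Several ingredients have precedents. Our limit map follows the overlaps and noise amplitudes, as in statistical neurodynamics [11]. We separate the phases by the discrete Melnikov method [12]. The resulting accumulation of basins is familiar from heteroclinic crossings of smooth maps [13]. Our bound for very weak cues adapts the Gaussian-channel argument used for first-order estimation methods [14,15].

Section II defines the model, and Sec. III reduces the DMFT at small loading. Section IV states the theorems and gives the constructions. Section V discusses their scope. Appendices A and B treat very weak cues and finite networks.

## II. Block-correlated memory under sign dynamics

There are $N$ neurons and $p=\lceil\alpha N\rceil$ blocks of fixed odd size $s$. The vectors $\xi_i^\mu\in\{\pm1\}^s$ are independent over $i$ and $\mu$, with a distribution satisfying $P(-\xi)=P(\xi)$. We assume that $B=\mathbb E[\xi\xi^{\mathsf T}]$ has positive eigenvalues $\lambda_1\ge\dots\ge\lambda_s$. Their sum is $s$. The dynamics is

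$$
x_i(t+1)=\operatorname{sign}\Big[\sum_{j\ne i}J_{ij}x_j(t)\Big],\qquad
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\cdot\xi_j^\mu, \tag{1}
$$

with $\operatorname{sign}(0)=1$. This is the model of Ref. [4] with sign transfer and time step $\gamma=1$. The target is the first pattern of block 1. The initial state copies each of its bits independently with probability $(1+M^0)/2$ and reverses it otherwise.

A function $\pi:\{\pm1\}^s\to\{\pm1\}$ defines a configuration $\pi(\xi_i^1)$ with overlap vector $m^\pi=\mathbb E[\xi\,\pi(\xi)]$. We call $\pi$ *stable* if

$$
\pi(\xi)\,\xi\cdot m^\pi>0\quad\text{on the support of }P. \tag{2}
$$

The two competitors are the target $\pi=\xi_1$ and the majority pattern $\eta=\operatorname{sign}\sum_\nu\xi_\nu$. The latter is a *symmetric mixed state* if it is stable and all components of $m^\eta$ are equal.

Throughout, $K$ denotes a positive constant that depends only on $P$ and may change between occurrences. We write $e_1$ for the first coordinate vector, $\|\cdot\|$ for the $L^2$ norm of a random variable, and

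$$
F(h)=\operatorname{erf}(h/\sqrt2),\qquad D(h)=F'(h)=\sqrt{2/\pi}\,e^{-h^2/2}.
$$

For $h\ge0$ we have $F(h)\ge(h+h^3/3)D(h)$.

## III. Dynamical mean-field theory at small loading

### A. Effective process

The effective process of Ref. [4] is

$$
x(t+1)=\operatorname{sign}\big[\xi\cdot m(t)+\phi(t)+(\Lambda x)(t)\big]. \tag{3}
$$

Here $\xi\sim P$ and $\mathbb E[x(0)\mid\xi]=M^0\xi_1$. The noise $\phi$ is an independent centered Gaussian process with covariance $C$, and

$$
C=\alpha\sum_k\lambda_k^2(I-\lambda_kG)^{-1}Q(I-\lambda_kG^{\mathsf T})^{-1},\qquad
\Lambda=\alpha\sum_k\lambda_k^2G(I-\lambda_kG)^{-1}. \tag{4}
$$

Self-consistency requires $m(t)=\mathbb E[\xi x(t)]$ and $Q(t,u)=\mathbb E[x(t)x(u)]$. The response $G(t,u)$ is the derivative of $\mathbb E x(t)$ under a shift of $\phi(u)$. It vanishes for $u\ge t$ and satisfies

$$
\mathbb E[x(t)\phi(u)]=\sum_vG(t,v)C(v,u). \tag{5}
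$$

For $\alpha>0$ these equations determine the solution one time step after another. Indeed, if $C$ is nonsingular up to time $t-1$, then $x(t)$ takes both values conditionally on the earlier outputs. Hence $Q$, and then $C$, is nonsingular up to time $t$. Ties in Eq. (3) have probability zero. Induction and dominated convergence show that all averages at fixed times are continuous in $(\alpha,M^0)$.

### B. Limit map

Let $\chi_1,\dots,\chi_s$ be independent centered Gaussian processes with covariance $Q$. We represent the noise as

$$
\phi=\sum_k\phi_k,\qquad \phi_k=\lambda_kG\phi_k+\sqrt\alpha\,\lambda_k\chi_k. \tag{6}
$$

Put $\sigma_k(t)=\|\phi_k(t)\|$ and $\sigma^2=\sum_k\sigma_k^2$. The macroscopic state is $w=(m,\sigma_1,\dots,\sigma_s)$. On states with $\sigma>0$, define the continuous map $\Phi$ by

$$
m'=\mathbb E\Big[\xi F\Big(\frac{\xi\cdot m}\sigma\Big)\Big],\qquad
\sigma_k'=\lambda_k\frac{\sigma_k}\sigma\,\mathbb E D\Big(\frac{\xi\cdot m}\sigma\Big). \tag{7}
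$$

The next estimate is uniform in time, although Eq. (3) depends on the entire past.

**Lemma 1.** *For $0<\alpha\le1$, every $M^0$ and every $t$, we have $|w(t)|\le K$, $\|(\Lambda x)(t)\|\le s\sqrt\alpha$, and*

$$
|w(t+1)-\Phi(w(t))|\le K\sqrt\alpha+K\big[\alpha/\sigma(t)^2\big]^{1/6}. \tag{8}
$$

*At $t=0$ the last term can be omitted.*

*Proof.* Let $\Pi_k$ be the orthogonal projection onto the linear span of the variables $\phi_k(u)$. Equation (5) and Gaussian regression of $\phi_k$ on $\phi$ give $\Pi_kx(t)=(G\phi_k)(t)$. By Eq. (6),

$$
\big|\sigma_k(t)-\lambda_k\|\Pi_kx(t)\|\big|\le\sqrt\alpha\,\lambda_k. \tag{9}
$$

Since $\|x(t)\|=1$, the state is bounded.

The processes $x$ and $\chi_k$ have the same second moments. The $k$th term of $(\Lambda x)(t)$ therefore has norm

$$
\alpha\lambda_k^2\big\|[G(I-\lambda_kG)^{-1}\chi_k](t)\big\|
=\sqrt\alpha\,\lambda_k\|\Pi_kx(t)\|\le\sqrt\alpha\,\lambda_k.
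$$

Summation gives the bound on the self-feedback.

Let $\tilde x=\operatorname{sign}[\xi\cdot m(t)+\phi(t)]$. For every $\delta>0$,

$$
\Pr[x(t+1)\ne\tilde x]\le\delta/\sigma(t)+s^2\alpha/\delta^2.
$$

The choice $\delta=[\alpha\sigma(t)]^{1/3}$ gives $\|x(t+1)-\tilde x\|\le K[\alpha/\sigma(t)^2]^{1/6}$. At $t=0$ the two outputs coincide. Finally, $\mathbb E[\xi\tilde x]$ and $\lambda_k\|\Pi_k\tilde x\|$ are exactly the components in Eq. (7). Equation (9) completes the proof. ∎

The initial state is $w(0)=(M^0Be_1,\sqrt\alpha\lambda_1,\dots,\sqrt\alpha\lambda_s)$, and $\Phi$ is unchanged by positive rescaling of its argument. The natural parameter is thus $\beta=\alpha/(M^0)^2$. For $0<\beta\le\infty$, the *limit trajectory* is the orbit of $(\beta^{-1/2}Be_1,\lambda_1,\dots,\lambda_s)$ under $\Phi$.

### C. Capture and loss of the cue

An orbit of $\Phi$ *retrieves* $\pi$ if it converges to $(m^\pi,0)$. A DMFT trajectory *retrieves* $\pi$ if

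$$
\Pr[x(t)\ne\pi(\xi)]\le K_0\alpha\quad\text{for all sufficiently large }t. \tag{10}
$$

The constant $K_0=K_0(P)$ is fixed in the next proof.

**Lemma 2.** *Let $\pi$ be stable. For small $\alpha$, retrieval of $\pi$ is an open condition on $(\alpha,M^0)$. The states whose $\Phi$-orbits retrieve $\pi$ form an open set. Each of them has a neighborhood such that, for all sufficiently small $\alpha$, every DMFT trajectory visiting that neighborhood retrieves $\pi$.*

*Proof.* Let $3\delta$ be the smallest margin in Eq. (2), and put $r(t)=\|x(t)-\pi\|$. Then $|\xi\cdot(m(t)-m^\pi)|\le s\,r(t)$. Since $\Pi_k\pi=0$, Eq. (9) gives $\sigma(t)\le s[r(t)+\sqrt\alpha]$.

If $s\,r(t)\le\delta$, an error at the next step requires $|\phi(t)|\ge\delta$ or $|(\Lambda x)(t)|\ge\delta$. These events have total probability at most $3\sigma(t)^4/\delta^4+s^2\alpha/\delta^2$. Hence

$$
r(t+1)\le K[r(t)^2+\sqrt\alpha].
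$$

There is therefore $r_0>0$ such that, for small $\alpha$, the inequality $r(t)<r_0$ at one time implies Eq. (10) with a suitable $K_0$. The converse is immediate for small $\alpha$, and the inequality is an open condition.

For $w$ near $(m^\pi,0)$, Gaussian tail bounds give $|\Phi(w)-(m^\pi,0)|\le K\sigma^2$. Thus the basin under $\Phi$ is open. An orbit in this basin satisfies $\|\tilde x-\pi\|<r_0/2$ after finitely many steps, during which $\sigma$ is bounded below. Lemma 1 and continuity of $\Phi$ give $r<r_0$ for nearby DMFT trajectories at small $\alpha$. ∎

A cue that is too weak for the loading is never amplified. The proof is in Appendix A.

**Lemma 3.** *There is $K_1=K_1(P)$ such that $\alpha\ge K_1M^0$ implies $|m(t)|^2\le M^0\sigma(t)^2$ for every $t$.*

## IV. Results

Below, a sequence of *windows* means an infinite ordered sequence of disjoint compact intervals of positive length.

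**Theorem 1.** *For every sufficiently large odd $s$, there is a block distribution with $|B_{\nu\nu'}|=O(s^{-1/2})$ for $\nu\ne\nu'$ such that all $s$ patterns are stable and $\eta$ is a symmetric mixed state with overlaps $O(s^{-1/2})$. It has the following properties.*

*(i) For every sufficiently small $M^0>0$, there are windows $I_1<I_2<\cdots$ in $[(M^0)^2/K,\,KM^0]$ such that, for $\alpha\in I_k$, the DMFT retrieves the target if $k$ is odd and $\eta$ if $k$ is even. The windows accumulate at a loading where neither is retrieved.*

*(ii) For every sufficiently small $\alpha>0$, the DMFT alternates in the same way on a decreasing sequence of windows in $M^0$.*

*(iii) There are windows $I_1'<I_2'<\cdots$ and numbers $M_k>0$ with the following property. Let $0<M^0\le M_k$ and $\alpha/(M^0)^2\in I_k'$. There is a time $T$, independent of $N$, such that with probability tending to one as $N\to\infty$, the network (1) satisfies*

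$$
\sup_{t\ge T}\frac1N\#\{i:x_i(t)\ne\pi(\xi_i^1)\}\le K\sqrt\alpha,
$$

*where $\pi$ is the target for odd $k$ and $\eta$ for even $k$.*

The two outcomes are far apart: their target overlaps are close to $1$ and to $0$. Part (iii) does not assume DMFT. By a union bound, one network to which blocks are added successively shows any prescribed number of alternations for a weak enough cue.

**Theorem 2.** *Let $s=3$, let $r$ be sufficiently large, and put $\varepsilon=e^{-r^7}$. Let $\xi_1$ be uniform. Let exactly $j$ of the other two bits, chosen uniformly, disagree with it with probability $p_j$, where*

$$
p_2=\varepsilon,\qquad p_0+p_1=1-\varepsilon,\qquad p_1-p_0=\varepsilon/r^2. \tag{11}
$$

*Then the target and $\eta$ are stable, and (i)–(iii) hold.*

In Theorem 2 the majority pattern differs from the target only on the fraction $\varepsilon$ of sites, and its overlaps are unequal. The outcomes remain distinct because the retrieval error vanishes with $\alpha$ at fixed $\varepsilon$.

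### A. Basin selection by the exit phase

Both theorems follow from one criterion. Fix a vector $\ell$ with $\ell\cdot Be_1>0$ and set $y(t)=\ell\cdot m(t)/\sigma(t)$.

**Proposition 1.** *Let $\pi_1,\pi_2$ be the target and $\eta$ in some order, both stable. Suppose there are $0<R_1<R_2$, $c>0$, $\sigma_*>0$ and $T_*$ such that the following holds for all limit trajectories and all DMFT trajectories with sufficiently small $\alpha$, uniformly in $M^0$. Whenever $\max_{u\le t}|y(u)|\le R_2$,*

*(a) $\sigma(t+1)\ge\sigma_*$;*

*(b) if $|y(t)|\ge R_1$, then $y(t+1)$ has the same sign and $|y(t+1)|\ge|y(t)|+c$;*

*(c) if $t\ge T_*$ and $y(t)=R_j$, the trajectory retrieves $\pi_j$.*

*Then (i)–(iii) hold.*

*Proof.* Fix a small $M^0$. At $\alpha_-=(M^0)^2/K$, with $K$ large, we have $y(0)>R_2$. At $\alpha_+=K_1M^0$, Lemma 3 gives $|y(t)|<R_1$ for all $t$. The hypotheses apply throughout $[\alpha_-,\alpha_+]$. Define

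$$
\alpha_{j,t}=\min\Big\{\alpha\in[\alpha_-,\alpha_+]:\max_{u\le t}|y(u)|\le R_j\Big\}. \tag{12}
$$

By continuity, the maximum equals $R_j$ at this loading. By (b), it is attained at $u=t$.

For every $\alpha\in[\alpha_-,\alpha_{j,t}]$, the trajectory reaches $|y|\ge R_1$ by time $t$. It then exceeds $R_2$ by time $t+d$, where $d=\lceil(R_2-R_1)/c\rceil+1$. Hence

$$
\alpha_{j',t+d}>\alpha_{j,t}\qquad(j,j'\in\{1,2\}). \tag{13}
$$

On the same interval, consider the sign of $y$ at the first time when $|y|>R_2$. By (b), all earlier values with $|y|\ge R_1$ have this sign. It is therefore locally constant in $\alpha$. It is positive at $\alpha_-$, so $y(t)=+R_j$ at $\alpha_{j,t}$.

By (c), the loading $\alpha_{j,t}$ retrieves $\pi_j$ for $t\ge T_*$. Equation (13) gives an increasing sequence with alternating outcomes, and Lemma 2 extends its points to windows. At the limiting loading, continuity gives $|y(t)|\le R_2$ for all $t$. Then (a) keeps $\sigma(t)\ge\sigma_*$ for $t\ge1$, whereas retrieval would force $\sigma(t)\le K\sqrt\alpha$ at late times. This proves (i).

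For (ii), apply the same argument as $M^0$ decreases from $1$ to $0$. At small $\alpha$, the first endpoint has $y(0)>R_2$ and the second has $m\equiv0$.

The argument also applies to limit trajectories as $\beta$ increases to $\infty$. It gives windows $I_k'$ on which they retrieve the two states alternately. Appendix B transfers this statement to finite networks and proves (iii). ∎

### B. Competition with a symmetric mixed state

We now prove Theorem 1.

**Reduction to the plane.** Put $n=s-1$. Draw a uniform sign $\xi_1$ and an independent variable $g$ such that $g\sqrt n$ is a nonzero even integer in $[-n,n]$. Choose $(\xi_2,\dots,\xi_s)$ uniformly among sign vectors with sum $\xi_1g\sqrt n$. Then $\eta=\xi_1\operatorname{sign}g$.

Symmetry gives $m_2=\dots=m_s$ along every trajectory. Write $g=(5\kappa-2)/\sqrt6$ and define $y,z$ by

$$
h\equiv\frac{\xi_1\,\xi\cdot m}\sigma=\frac{m_1+g\sqrt n\,m_2}\sigma=\kappa y+(1-\kappa)z.
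$$

Let $\lambda$ be the larger eigenvalue of $\mathbb E[(1,g)^{\mathsf T}(1,g)]$. In our construction it will equal $\lambda_1$. We have the identity

$$
1+gg'=\tfrac52\kappa\kappa'+\tfrac53(1-\kappa)(1-\kappa').
$$

When all noise lies in the first mode, Eq. (7) therefore becomes

$$
\Psi(y,z)=\frac{\big(\tfrac52\mathbb E[\kappa F(h)],\ \tfrac53\mathbb E[(1-\kappa)F(h)]\big)}{\lambda\,\mathbb ED(h)}. \tag{14}
$$

This map depends only on the law of $\kappa$. We choose that law first and impose the integer constraint afterwards.

**The unperturbed map.** Let $\kappa$ be $0$ or $1$ with equal probability. The two eigenvalues are $5/4$ and $5/6$, and

$$
\Psi_0(y,z)=\frac{\big(2F(y),\ \tfrac43F(z)\big)}{D(y)+D(z)}. \tag{15}
$$

The line $z=0$ is invariant. The map along it and the transverse multiplier are

$$
Y(y)=\frac{2F(y)}{D(y)+D(0)},\qquad A(y)=\frac{4/3}{1+e^{-y^2/2}}.
$$

The function $Y$ is strictly increasing on $\mathbb R$, with $Y(2)>2.1$ and $Y<\sqrt{2\pi}<3$. Also, $A(0)=2/3$ and $A(y)>1.17$ for $y\ge2$.

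The function $2F(y)-y[D(y)+D(0)]$ vanishes at $0$ and is positive at $2$. Its derivative $(1+y^2)D(y)-D(0)$ changes sign once on $(0,\infty)$, from positive to negative. Hence $Y(y)>y$ on $(0,2]$. The $Y$-orbit of a point in this interval tends to $0$ in the past and eventually stays in $(2,3)$ in the future.

Every $\Psi_0$-orbit starting with $y\ge2$ and $z\ne0$ satisfies

$$
y\to\infty,\qquad z/y\to\tfrac23\operatorname{sign}z. \tag{16}
$$

To see this, take $z>0$. In the positive quadrant, $\Psi_0$ increases in both coordinates. It suffices to start from $(2,z_0)$ with $z_0$ small, and this orbit is increasing.

If it were bounded, it would converge to a fixed point with $y\ge2$ and $z>0$. The second fixed-point equation and $F(z)\ge zD(z)$ would give $D(z)\le3D(y)$. The first would then give $F(y)\le2yD(y)$, contradicting $F(y)\ge\frac73yD(y)$. Thus the denominator of Eq. (15) tends to zero. Both coordinates diverge, which yields Eq. (16).

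**Two phases.** Fix $R_2=1/4$ and $R_1\in(Y^{-1}(R_2),R_2)$. Their two-sided $Y$-orbits are disjoint. For the orbit $\bar y_t=Y^t(R_j)$, define

$$
a_0=1,\qquad a_{t+1}=\frac{a_t}{A(\bar y_t)},\qquad
L_j(\kappa)=\sum_{t\in\mathbb Z}a_tF(\kappa\bar y_t). \tag{17}
$$

The weights decay geometrically in both directions. Hence $L_j$ is entire, and it is positive for $\kappa>0$.

The functions $L_1$ and $L_2$ are not proportional. All odd Taylor coefficients of $F$ are nonzero, so $L_j$ determines the even moments of the measure $\sum_ta_t\bar y_t\delta_{\bar y_t}$ on $[0,3]$. By the Weierstrass theorem these moments determine the measure. The two measures have disjoint sets of atoms.

Set $\kappa_2=3/2$. We can thus choose $\kappa_1\in(1/2,1)$ such that $L_j(\kappa_1)/L_j(\kappa_2)$ differs for $j=1$ and $j=2$. Since $1-\kappa_1>0>1-\kappa_2$, there are $q_1,q_2>0$ with $q_1+q_2=1$ for which

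$$
\Delta_j=\sum_{i=1}^2q_i(1-\kappa_i)L_j(\kappa_i)\qquad(j=1,2) \tag{18}
$$

have opposite signs. Let $\pi_j$ be the target if $\Delta_j>0$ and $\eta$ if $\Delta_j<0$. We perturb the law of $\kappa$ to

$$
\rho_\varepsilon=\tfrac12\delta_0+(\tfrac12-\varepsilon)\delta_1+\varepsilon q_1\delta_{\kappa_1}+\varepsilon q_2\delta_{\kappa_2}. \tag{19}
$$

Write $\mathcal B=[-1/4,1/4]^2$. Put $\hat\pi=1$ for the target and $\hat\pi=\operatorname{sign}g$ for $\eta$.

**Lemma 4.** *Let $\varepsilon>0$ be sufficiently small. Consider $\rho_\varepsilon$, or any four-atom law whose atoms and weights are sufficiently close to those of $\rho_\varepsilon$. Every two-sided $\Psi$-orbit that lies in $\mathcal B$ for all $t\le0$ and has $y(0)=R_j$ satisfies $\hat\pi_jh(t)\to\infty$ at all four atoms.*

*Proof.* We first find a trapping region. If $F(h)$ is replaced by $\hat\pi$, the numerator of Eq. (14) is $(5/4,\pm5/6)+O(\varepsilon)$, with the plus sign for the target. Up to $O(\varepsilon)$, the resulting fields are $5(\kappa+2)/12$ and $5(5\kappa-2)/12$. At all four atoms they have the sign $\hat\pi$ and are bounded away from zero.

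If $\min\hat\pi h=L>0$, the denominator is at most $\lambda D(L)$. There is therefore $L_0$, uniform for small $\varepsilon$ and nearby laws, such that $L$ at least doubles whenever $L>L_0$. It suffices to show that the orbit enters the open region $\min\hat\pi_jh>L_0$.

For the law $\rho_\varepsilon$ and bounded $(y,z)$, expansion of Eq. (14) gives

$$
\begin{aligned}
y'&=Y(y)+O(\varepsilon+z^2),\\
z'&=A(y)[z+\varepsilon H(y)]+O(\varepsilon^2+\varepsilon|z|+|z|^3),
\end{aligned} \tag{20}
$$

where $H(y)=[2/D(0)]\sum_iq_i(1-\kappa_i)F(\kappa_iy)$. On $\mathcal B$, Eq. (15) also gives

$$
|z'|\le0.69|z|+O(\varepsilon). \tag{21}
$$

Thus $z(t)=O(\varepsilon)$ uniformly for $t\le0$.

Take any sequence of such orbits with $\varepsilon\to0$. Since $Y$ is injective, $y(t)\to\bar y_t$ for each fixed $t$. Every subsequential limit $Z_t$ of $z(t)/\varepsilon$ is bounded for $t\le0$ and obeys $Z_{t+1}=A(\bar y_t)[Z_t+H(\bar y_t)]$. It is therefore unique, and

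$$
a_tZ_t=\sum_{u<t}a_uH(\bar y_u)\longrightarrow\frac{2\Delta_j}{D(0)}\qquad(t\to\infty). \tag{22}
$$

Since $a_t\to0$, the sequence $Z_t$ diverges with the sign of $\Delta_j$.

By Eq. (20), there are $\delta,K_2>0$, independent of small $\varepsilon$, such that

$$
2\le y\le3,\quad K_2\varepsilon\le|z|\le\delta
\quad\Longrightarrow\quad 2\le y'\le3,\quad1.1\le z'/z\le2.
$$

Equation (22) places the orbit in this strip at a fixed time when $\varepsilon$ is small. It then reaches the compact set $\{2\le y\le3,\ \delta\le z\operatorname{sign}\Delta_j\le2\delta\}$. By Eq. (16), every $\Psi_0$-orbit from this set enters the trapping region of $\pi_j$. Compactness and continuity give the same conclusion for small $\varepsilon$.

Finally, fix such an $\varepsilon$. If the conclusion failed for laws approaching $\rho_\varepsilon$, a diagonal subsequence of the offending orbits would converge to an orbit for $\rho_\varepsilon$. That orbit enters the open trapping region in finite time, a contradiction. ∎

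**The block distribution.** Fix a small $\varepsilon$ and take $n$ large and even. Round the four values of $g$ to multiples of $2/\sqrt n$. Under $\rho_\varepsilon$ we have $\mathbb E\operatorname{sign}g=0$. By moving a weight $O(n^{-1/2})$ between the two large atoms, we can arrange that

$$
\mathbb E\operatorname{sign}g=\mathbb E|g|/\sqrt n. \tag{23}
$$

The two sides are $m_1^\eta$ and $m_\nu^\eta$ for $\nu\ge2$. The majority overlaps are thus equal and of order $n^{-1/2}$. Lemma 4 applies for large $n$, and the margins found in its proof show that the target and $\eta$ are stable.

For distinct $\nu,\nu'\ge2$,

$$
B_{1\nu}=\frac{\mathbb Eg}{\sqrt n},\qquad B_{\nu\nu'}=\frac{\mathbb Eg^2-1}{n-1}.
$$

Since $\sum_{\nu\ge2}\xi_\nu=O(\sqrt n)$, each non-target pattern has margin $1-O(n^{-1/2})$. Two eigenvalues of $B$ are close to $5/4$ and $5/6$. The others equal $(n-\mathbb Eg^2)/(n-1)$ and tend to one. Hence $B$ is positive definite, and $\lambda_1=\lambda$ is simple.

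**Verification of Proposition 1.** The map $\Phi$ multiplies $\sigma_k/\sigma_1$ by $\lambda_k/\lambda$. It sends $(y,z)$ to $\Psi(y,z)$ times the factor $\lambda\sigma/(\sum_k\lambda_k^2\sigma_k^2)^{1/2}$. If $(y,z)\in\mathcal B$ and all ratios $\sigma_k/\sigma_1$ are at most $2$, the image has $\sigma_1\ge2\sigma_*$ for a constant $\sigma_*>0$.

We apply Lemma 1 inductively while the trajectory remains in $\mathcal B$. Errors in the ratios sum geometrically, because $\lambda_k<\lambda$ for $k\ge2$. For small $\alpha$ we obtain $\sigma(t+1)\ge\sigma_*$ and

$$
\frac{\sigma_k(t)}{\sigma_1(t)}=\Big(\frac{\lambda_k}\lambda\Big)^{t+1}+O(\alpha^{1/6}),\qquad
(y,z)(t+1)=c_t\Psi\big(y(t),z(t)\big)+O(\alpha^{1/6}), \tag{24}
$$

where $c_t=\lambda(\operatorname{Tr}B^{2t+2}/\operatorname{Tr}B^{2t+4})^{1/2}$. The errors depend on $P$ but are uniform in $t$ and $M^0$. They vanish for limit trajectories.

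By log-convexity of moments, $c_t$ decreases to one. For small $\varepsilon$ and large $n$, we have $c_0\le1.3$. The initial vector $(y,z)$ is a nonnegative multiple of a vector close to $(3,2)$. Since $1.3\times0.69<0.9$, Eqs. (21) and (24) keep $|z|\le1/4$ as long as $|y|\le R_2$. This proves (a).

For $R_1\le y(t)\le R_2$ we have $y(t+1)\ge Y(y(t))-O(\varepsilon)-O(\alpha^{1/6})$. Negative values are treated symmetrically. Since $Y(y)-y$ has a positive minimum on $[R_1,R_2]$, property (b) follows.

If (c) failed, there would be offending trajectories with $t\to\infty$ and with errors in Eq. (24) tending to zero. Shift time so that $t$ becomes $0$ and pass to a diagonal subsequence. The limit is a $\Psi$-orbit in $\mathcal B$ with an infinite past and $y(0)=R_j$. Its noise lies in the first mode and has $\sigma\ge\sigma_*$. By Lemma 4 it retrieves $\pi_j$. By Lemma 2 the approximating trajectories do too, a contradiction. This proves Theorem 1. ∎

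### C. Blocks of three patterns

We next prove Theorem 2. Here $o(1)$ refers to $r\to\infty$. The eigenvalues of $B$ tend to $1$ and $1\pm1/\sqrt2$, so they lie in $(1/4,7/4)$.

Write $m=(u,v,v)$. In the direction of $\xi_1$, the site classes $j=0,1,2$ receive the signals $u+2v$, $u$ and $u-2v$. Let $X_j$ be the mean of $\xi_1x(t+1)$ in class $j$. Then

$$
\begin{gathered}
u'=p_0X_0+p_1X_1+\varepsilon X_2,\qquad v'=p_0X_0-\varepsilon X_2,\\
u'-2v'=p_1X_1-p_0X_0+3\varepsilon X_2.
\end{gathered} \tag{25}
$$

The target and $\eta$ have $X=(1,1,\pm1)$ and $u'-2v'=\varepsilon(r^{-2}\pm3)$. Both are stable.

By induction, $G$ and $\Lambda$ have nonnegative entries, and $x(t)$ is a nondecreasing function of $x(0)$ and the past inputs $\xi\cdot m+\phi$. It is odd apart from ties. If $u,v\ge0$ up to time $t$, comparison of the three signals gives $X_0\ge X_1\ge0$ and $X_0\ge|X_2|$. Starting from the cue, Eq. (25) therefore gives

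$$
0\le u/3\le v\le2u \tag{26}
$$

at all times. The map $\Phi$ also preserves this cone.

Set $y=u/\sigma$, $z=(u-2v)/\sigma$, $R_1=r$ and $R_2=r^3$. Class 0 has normalized signal $y_+\ge5y/3$. Under $\Phi$,

$$
\sigma'=b\,[p_0D(y_+)+p_1D(y)+\varepsilon D(z)], \tag{27}
$$

where $b\in(1/4,7/4)$ depends on the state. For $y\le R_2$ this is bounded below, so Lemma 1 gives (a) by induction.

For $r\le y\le r^3$, we have $1-F(y)=[1+o(1)]D(y)/y$. Both $\varepsilon$ and $D(y_+)$ are $o(D(y)/y)$. Equations (25) and (27) give

$$
y'\ge e^{r^2/2},\qquad z'=-\frac{1+o(1)}{b\,y}. \tag{28}
$$

With Lemma 1, this proves (b).

Once $y\ge e^{r^2/2}$, we have $D(y)\le\varepsilon^2$. Hence $y'\ge1/(2\varepsilon)\ge e^{r^2/2}$, and

$$
z'=\frac{r^{-2}+3F(z)+O(\varepsilon)}{b\,[D(z)+O(\varepsilon)]}, \tag{29}
$$

where the error in the denominator is nonnegative.

Starting from $y=r$, Eq. (28) gives $z\le-1/(2r)$. The term $3F(z)$ then dominates $r^{-2}$, and $z$ stays negative. Starting from $y=r^3$, it gives $z=O(r^{-3})$. The term $r^{-2}$ then makes $z$ positive at the next step.

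In both cases, $|F(z)|\ge|z|D(z)$ shows that $|z|$ subsequently grows by a factor at least $3/2$ per step until it exceeds $r$. Thereafter its sign is preserved. With $L=\min(y,|z|)$, Eqs. (25) and (27) give

$$
y'\ge|z'|\ge\frac1{D(y)/\varepsilon+D(z)}\ge\frac1{2\sqrt{D(L)}}\ge2L.
$$

Thus every state in the cone (26) retrieves $\eta$ under $\Phi$ if $y=R_1$, and the target if $y=R_2$. Those with $\sigma\ge\sigma_*$ and $|w|\le K$ form compact sets. Lemma 2 gives (c) with $T_*=1$, which proves Theorem 2. ∎

## V. Summary and discussion

Within the class of models introduced in Ref. [4], re-entrance does not require nonmonotonic transfer, and the number of retrieval windows has no finite bound. The DMFT can have infinitely many windows at a fixed block distribution and a fixed cue. The target and the majority state remain stable, so every alternation is a change in basin access.

The proof combines two properties of the DMFT. Its one-step error is uniform in time, and its solution at each fixed time is continuous in the loading. No control of the accumulated error during the long transient is needed.

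The results concern synchronous updates, weak cues and small loadings, and we have not estimated the required block size in Theorem 1. Our distributions distinguish the target from the other patterns. They do not settle whether repeated re-entrance occurs in the exchangeable hierarchical ensemble or in continuous time. The infinite sequence at a fixed cue is a theorem about the DMFT equations. For finite networks we proved each finite number of alternations, with a cue that depends on that number.

## Appendix A: Loss of a weak cue

We prove Lemma 3. Let $\mathbf m_t$ be the matrix with columns $m(0),\dots,m(t)$, and let $C_t$ be the corresponding noise covariance. Define

$$
\Gamma_t=\mathbf m_tC_t^{-1}\mathbf m_t^{\mathsf T},\qquad\Theta_t=\operatorname{Tr}\Gamma_t,\qquad\Gamma_{-1}=0.
$$

The Cauchy–Schwarz inequality gives $|m(t)|^2\le\Theta_t\sigma(t)^2$. We show by induction that $\Theta_t\le M^0$.

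Fix $t$ and put $\Gamma=\Gamma_{t-1}$. The vector $W=\mathbf m_{t-1}C_{t-1}^{-1}\phi$ is Gaussian with covariance $\Gamma$, and is zero for $t=0$. The outputs $x(0),\dots,x(t)$ are functions of

$$
\mathcal O=\big(x(0),\ (\xi\cdot m(u)+\phi(u))_{u<t}\big).
$$

The vector $V=W+\Gamma\xi$ is also a function of $\mathcal O$. The conditional law of $\xi$ is proportional to

$$
P(\xi)\,[1+M^0x(0)\xi_1]\exp\big(\xi\cdot V-\tfrac12\xi^{\mathsf T}\Gamma\xi\big).
$$

Taylor expansion near $(M^0,V,\Gamma)=0$, and boundedness of $\xi$ elsewhere, give

$$
\big|\mathbb E[\xi\mid\mathcal O]-BV\big|\le K(M^0+|V|^2+\Theta_{t-1}).
$$

Since $\Theta_{t-1}\le1$, it follows that

$$
\big\|\mathbb E[\xi-BW\mid\mathcal O]\big\|\le\omega,\qquad\omega=K(M^0+\Theta_{t-1}). \tag{A1}
$$

Let $\tilde m_k$ and $\tilde r_k$ be the components of $m(u)$ and $\mathbb E[(\xi-BW)x(u)]$ along the $k$th eigenvector of $B$, regarded as vectors indexed by $u\le t$. Equation (5) gives $\mathbb E[Wx(u)]=\sum_vG(u,v)m(v)$. Therefore

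$$
\tilde r_k=(I-\lambda_kG)\tilde m_k.
$$

Every linear combination of the outputs is a function of $\mathcal O$. Thus Eq. (A1) implies $(a\cdot\tilde r_k)^2\le\omega^2a^{\mathsf T}Qa$ for every vector $a$, or equivalently $\tilde r_k^{\mathsf T}Q^{-1}\tilde r_k\le\omega^2$. Keeping only the $k$th term of $C$ in Eq. (4), we obtain

$$
\tilde m_k^{\mathsf T}C_t^{-1}\tilde m_k\le\frac{\tilde r_k^{\mathsf T}Q^{-1}\tilde r_k}{\alpha\lambda_k^2}\le\frac{\omega^2}{\alpha\lambda_k^2}.
$$

Summation gives $\Theta_t\le K(M^0+\Theta_{t-1})^2/\alpha\le4K(M^0)^2/\alpha$. With $K_1=4K$, the induction closes. ∎

## Appendix B: Finite networks

Suppose that the limit trajectories retrieve a stable $\pi$ for all $\beta$ in a compact interval of $(0,\infty)$. We prove the conclusion of (iii) for this interval.

Let $\zeta_i=(\xi_i^1,\dots,\xi_i^p)$ and $v(t)=N^{-1}\sum_i\zeta_ix_i(t)$. The field in Eq. (1) is $\zeta_i\cdot v(t)-(ps/N)x_i(t)$. For an independent row $\zeta$, define $\mathcal G(v)=\mathbb E_\zeta[\zeta\operatorname{sign}(\zeta\cdot v)]$.

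### 1. Uniform one-step estimate

We use two standard bounds [16, Theorems 4.6.1 and 8.3.23].

- For $N$ independent centered sub-Gaussian rows in dimension $O(N)$, the sample covariance has bounded norm with probability tending to one.
- For a class of sets of VC dimension $d$, the expected maximal deviation of empirical frequencies from probabilities is $O(\sqrt{d/N})$.

Our rows are sub-Gaussian because their blocks are independent and bounded. Intersections of two half-spaces have VC dimension $O(ps)$. By bounded differences, their frequencies are uniformly accurate to $K\sqrt\alpha$ with probability tending to one. We work on these events.

For a unit vector $a$, clip $\zeta\cdot a$ at $\pm L$. Its product with $\operatorname{sign}(\zeta\cdot v)$ is an integral of signed indicators of such intersections, so its empirical error is at most $KL\sqrt\alpha$. The covariance bound limits the clipping error to $K/L$. Taking $L=\alpha^{-1/4}$ gives

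$$
\sup_v\Big|\frac1N\sum_i\zeta_i\operatorname{sign}(\zeta_i\cdot v)-\mathcal G(v)\Big|\le K\alpha^{1/4}. \tag{B1}
$$

Changing a fraction $q$ of the outputs changes $v$ by at most $K\sqrt q$. The diagonal subtraction matters only in the slab $|\zeta_i\cdot v|\le2s\alpha$. Hence, for every $t$,

$$
|v(t+1)-\mathcal G(v(t))|\le K\alpha^{1/4}+K\Pr\nolimits_\zeta\big[|\zeta\cdot v(t)|\le2s\alpha\big]^{1/2}. \tag{B2}
$$

### 2. Convergence to the limit trajectory

Project each block $\mu\ge2$ of $v(0)$ onto the $k$th eigenvector of $B$. Given the cue, these blocks are independent and sub-Gaussian, with covariance $B/N$. The squared norm of the projection therefore tends to $\alpha\lambda_k$ in probability, and its largest block tends to zero. Let $E_k$ be the unit vector in its direction, and embed macroscopic states by

$$
\iota(w)=\Big(m,\ \sum_k\sigma_kE_k/\sqrt{\lambda_k}\Big).
$$

If $w_t$ is the limit trajectory, then $v(0)/\sqrt\alpha=\iota(w_0)+o(1)$ as $N\to\infty$.

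For $v=\iota(w)$, the central limit theorem shows that $(\xi^1,\zeta\cdot v)$ converges in law to $(\xi,\xi\cdot m+\sigma Z)$, where $Z$ is an independent standard Gaussian. For a function $f$ with bounded first and second derivatives, Taylor expansion in a block $\mu\ge2$ gives

$$
\mathbb E_\zeta[\xi^\mu f(\zeta\cdot v)]=Bv^\mu\,\mathbb E_\zeta f'(\zeta\cdot v)+O(|v^\mu|^2).
$$

The vector of errors tends to zero in norm. We now approximate the sign function in $L^2$, using $|\mathbb E[\zeta X]|\le\sqrt s\,\|X\|$. For each fixed state with $\sigma>0$, this gives

$$
\mathcal G(\iota(w))=\iota(\Phi(w))+o(1). \tag{B3}
$$

For any $v,v'$ and $\delta>0$, we also have

$$
|\mathcal G(v)-\mathcal G(v')|^2\le4s\Big(\Pr\nolimits_\zeta\big[|\zeta\cdot v'|\le\delta\big]+s|v-v'|^2/\delta^2\Big). \tag{B4}
$$

At $v'=\iota(w)$, the probability is at most $\delta/\sigma+o(1)$. The same comparison controls the slab in Eq. (B2). At the first step we rescale $v(0)$ by $\sqrt\alpha$, which leaves $\mathcal G$ unchanged and gives a slab of width $O(\sqrt\alpha)$.

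Induction using Eqs. (B2)–(B4) now proves the following. For fixed $T_0$ and $r>0$, and all sufficiently small $\alpha$,

$$
\Pr\Big[\max_{1\le t\le T_0}|v(t)-\iota(w_t)|\le r\Big]\longrightarrow1. \tag{B5}
$$

The required bound on $\alpha$ is uniform on the compact interval of $\beta$. By the contraction in the proof of Lemma 2, the limit trajectories also converge uniformly on this interval. For small enough $M^0$, the network therefore enters any prescribed neighborhood of $v^\pi=(m^\pi,0)$ with probability tending to one.

### 3. Persistence

Put $r(t)=|v(t)-v^\pi|$, and let $3\delta$ be the margin of $\pi$. For small $\alpha$, an error at site $i$ at the next step requires $|\zeta_i\cdot(v(t)-v^\pi)|\ge\delta$. The sub-Gaussian fourth-moment bound and the uniform frequency bound limit the fraction of such sites to $K[r(t)^4+\sqrt\alpha]$. Since $\mathcal G(v^\pi)=v^\pi$, Eq. (B1) gives

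$$
r(t+1)\le K[r(t)^2+\alpha^{1/4}].
$$

This holds for all times on the same event. Once $r(t)$ is small, it falls below $K\alpha^{1/4}$ in a number of steps independent of $N$ and stays there. The error fraction is then at most $K\sqrt\alpha$ at every later time. ∎
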